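# A Short Convergence Proof of a Preconditioned Descent Algorithm for the p-Laplacian

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the theorem of Huang, Li and Liu that, for $p>2$ and on a given mesh, their weighted descent algorithm for the finite element p-Laplacian reduces the energy error at the rate $O(n^{-p/(p-2)})$. One pointwise inequality, used twice, yields a linear recursion that telescopes. The same argument shows that the asymptotic constant in this rate is bounded independently of the mesh, the load and the initial value. We also show by examples that a constant valid for all $n$ cannot in general be independent of the mesh.

**KEY WORDS:** p-Laplacian; finite element approximation; preconditioned steepest descent; convergence rate; mesh dependence.

**SUBJECT CLASSIFICATION:** 65N30; 65K10.

## 1. INTRODUCTION

We are concerned with the iterative solution of the finite element equations for

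$$
-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}
$$

where $2<p<\infty$ and $\Omega\subset\mathbb R^2$ is a bounded polygonal domain. Huang, Li and Liu [10] proposed steepest descent with exact line search, preconditioned by the Laplacian with weight $\epsilon+|\nabla u_n|^{p-2}$. Their main result [10, Theorem 1] states that the energy error $e_n$ is $O(n^{-\beta})$, where $\beta=p/(p-2)$. Geometric rates were obtained later for related problems with a higher order term [8], and for relaxed Kačanov schemes with fixed relaxation parameters [2, 7].

The proof in [10] starts from the usual descent estimate. It then bounds $e_n$ by a power of the residual, using strong monotonicity, a comparison of the changing weighted norms with the $W^{1,p}$ norm, and an absorption argument. The outcome is the nonlinear recursion

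$$
e_n-e_{n+1}\ge \mu\, e_n^{2-2/p},
$$

which is solved in a separate lemma. This is the standard route for uniformly convex functionals, see [5]. A concise treatment of the recursion, for another class of functionals, is in [4, Theorem 6].

We keep the descent estimate and replace the rest. The pointwise inequality that gives this estimate also gives, on completing a square, the *linear* recursion

$$
e_{n+1}\le(1-t)e_n+Ct^{\beta+1}\qquad\text{for all small }t>0. \tag{1.2}
$$

For $t=(\beta+1)/(n+1)$ it telescopes. The monotonicity inequality, the comparison with the $W^{1,p}$ norm and the nonlinear recursion are all unnecessary. The argument also shows that on every mesh

$$
\limsup_{n\to\infty}n^\beta e_n\le C_p\,\epsilon^\beta|\Omega|,
$$

where $C_p$ depends only on $p$.

The individual tools are known. The pointwise inequality is a form of the quasi-norm estimates of Barrett and Liu [3], and similar bounds underlie reweighted least squares for $\ell^p$ regression [1]. Quadratic bounds with an additive error come from the inexact oracles of Devolder, Glineur and Nesterov [6]; see Park [12] for uniformly convex problems. The closest precedents for (1.2) are [7, Sect. 5] and [2, Sect. 5], where a linear recursion arises from changing a relaxation parameter of the algorithm at each step. Here the algorithm is unchanged, and the parameter occurs only in the proof.

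The rate is described in [10] as mesh-independent. However, the constant there depends on a bound $M$ for the second derivative in the weighted norm [10, (3.16)], which is not estimated. Our constant is uniform in the mesh whenever $M$ and the initial error are. Some such condition is needed: in Sect. 4 we give examples in which no mesh-independent constant exists. Mesh dependence was observed numerically in [2, Sect. 7.3], and the lack of regularity of search directions in function space was pointed out in [9, Sect. 3.2]. The convergence proof itself, which consists of Lemma 1 and Theorem 1, does not use Sect. 4.

## 2. PRELIMINARY

Throughout, $p>2$, $q=p/(p-1)$, $\beta=p/(p-2)$ and $f\in W^{-1,q}(\Omega)$. The energy of (1.1) on $W_0^{1,p}(\Omega)$ and its derivative are

$$
J(v)=\frac1p\int_\Omega|\nabla v|^p-\langle f,v\rangle,\qquad
J'(v)(z)=\int_\Omega|\nabla v|^{p-2}\nabla v\cdot\nabla z-\langle f,z\rangle .
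$$

For $a,b\in\mathbb R^2$ put

$$
R(a,b)=\frac1p|a+b|^p-\frac1p|a|^p-|a|^{p-2}a\cdot b,
$$

so that

$$
J(v+z)=J(v)+J'(v)(z)+\int_\Omega R(\nabla v,\nabla z). \tag{2.1}
$$

Let $V=V_0^h$ consist of the continuous piecewise linear functions on a triangulation of $\Omega$ that vanish on $\partial\Omega$. Being strictly convex and coercive, $J$ has exactly one minimizer $u$ in $V$. Errors are measured against this discrete solution. The theorem of [10] must be read in the same way, since the iterates never leave $V$.

## 3. PRECONDITIONED DESCENT ALGORITHM

### 3.1. Weighted Steepest Descent Method

Fix $\epsilon>0$. To an iterate $u_n\in V$ we attach the inner product and norm

$$
(v,z)_n=\int_\Omega(\epsilon+|\nabla u_n|^{p-2})\nabla v\cdot\nabla z,\qquad \|v\|_n^2=(v,v)_n .
$$

The following method is Algorithm 2 of [10].

**Algorithm 1.** Choose $u_0\in V$. For $n=0,1,2,\dots$

- find $w_n\in V$ with $(w_n,v)_n=-J'(u_n)(v)$ for all $v\in V$;
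- find $\alpha_n$ minimizing $J(u_n+\alpha w_n)$ over $\alpha\ge0$;
- set $u_{n+1}=u_n+\alpha_nw_n$.

The errors $e_n=J(u_n)-J(u)$ are nonnegative and nonincreasing. By (2.1),

$$
J(u_n+v)=J(u_n)-(w_n,v)_n+\int_\Omega R(\nabla u_n,\nabla v)\qquad\forall v\in V. \tag{3.1}
$$

### 3.2. Convergence Analysis

The lemma below says that the last term of (3.1) behaves like $\|v\|_n^2$ with $\epsilon$ replaced by $|\nabla v|^{p-2}$.

**Lemma 1.** There is $c\in(0,1]$, depending only on $p$, such that for all $a,b\in\mathbb R^2$

$$
\frac c2\big(|a|^{p-2}+|b|^{p-2}\big)|b|^2\le R(a,b)\le\frac1{2c}\big(|a|^{p-2}+|b|^{p-2}\big)|b|^2 .
$$

**Proof.** The Hessian of $|x|^p/p$ has eigenvalues $|x|^{p-2}$ and $(p-1)|x|^{p-2}$. By Taylor's formula, $R(a,b)$ lies between $I|b|^2$ and $(p-1)I|b|^2$, where $I=\int_0^1(1-\theta)|a+\theta b|^{p-2}d\theta$. Both $I$ and $|a|^{p-2}+|b|^{p-2}$ are homogeneous of degree $p-2$ in $(a,b)$, and are continuous and positive on the unit sphere of $\mathbb R^4$. Hence their ratio lies between two positive constants. □

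**Theorem 1.** Let $p>2$ and $\epsilon>0$, and let $\{u_n\}$ be the iterates of Algorithm 1 on a given mesh, from any $u_0\in V$. Then there is $C>0$ such that for all $n\ge1$

$$
J(u_n)-J(u)\le\frac1{n^\beta}\max\{C,\;J(u_0)-J(u)\},\qquad\beta=\frac p{p-2}.
$$

**Proof.** Since $J(u_n)\le J(u_0)$, the $u_n$ are bounded in the finite dimensional space $V$. So are the $w_n$, because $\epsilon\int_\Omega|\nabla w_n|^2\le-J'(u_n)(w_n)$. We may therefore fix $\tau\in(0,c]$ such that $|\tau\nabla w_n|^{p-2}\le\epsilon$ in $\Omega$ for all $n$.

First take $v=\tau w_n$ in (3.1). The line search and the upper bound of Lemma 1 give

$$
e_{n+1}\le e_n-\tau\|w_n\|_n^2+\frac{\tau^2}{2c}\|w_n\|_n^2\le e_n-\frac\tau2\|w_n\|_n^2. \tag{3.2}
$$

Next take $v=u-u_n$ in (3.1), and let $0<s\le1$. We have $|b|^p\ge s\epsilon|b|^2-(s\epsilon)^\beta$, as one sees by treating the cases $|b|^{p-2}\ge s\epsilon$ and $|b|^{p-2}<s\epsilon$ separately. So the lower bound of Lemma 1, followed by completing the square, gives

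$$
e_n\le(w_n,v)_n-\frac{cs}2\|v\|_n^2+|\Omega|(s\epsilon)^\beta
\le\frac1{2cs}\|w_n\|_n^2+|\Omega|(s\epsilon)^\beta. \tag{3.3}
$$

Multiply (3.3) by $t=c\tau s$ and add it to (3.2). The terms containing $w_n$ cancel, leaving

$$
e_{n+1}\le(1-t)e_n+|\Omega|\Big(\frac{\epsilon}{c\tau}\Big)^\beta t^{\beta+1},\qquad0<t\le c\tau. \tag{3.4}
$$

For $n\ge N:=\lceil(\beta+1)/(c\tau)\rceil$ we may take $t=(\beta+1)/(n+1)$. Bernoulli's inequality gives $1-t\le(n/(n+1))^{\beta+1}$, and thus

$$
(n+1)^{\beta+1}e_{n+1}\le n^{\beta+1}e_n+K,\qquad K=(\beta+1)^{\beta+1}|\Omega|\Big(\frac\epsilon{c\tau}\Big)^\beta. \tag{3.5}
$$

Summing, $n^{\beta+1}e_n\le N^{\beta+1}e_0+(n-N)K$ for $n\ge N$. Hence

$$
n^\beta e_n\le C:=\max\{K,\;N^\beta e_0\}. \tag{3.6}
$$

This also holds for $n<N$, since $e_n\le e_0$. □

The quasi-norm estimate [10, Corollary 1] follows from the same lemma.

**Corollary 1.** In the setting of Theorem 1, with $C$ from (3.6),

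$$
\int_\Omega\big(|\nabla u|+|\nabla(u_n-u)|\big)^{p-2}|\nabla(u_n-u)|^2\le\frac{2^{p-1}C}{c\,n^\beta}.
$$

**Proof.** As $J'(u)$ vanishes on $V$, (2.1) gives $e_n=\int_\Omega R(\nabla u,\nabla(u_n-u))$. Apply Lemma 1 and the inequality $(|a|+|b|)^{p-2}\le2^{p-2}(|a|^{p-2}+|b|^{p-2})$. □

The next two corollaries give information on the constant beyond what is proved in [10].

**Corollary 2.** For every mesh, load and initial value,

$$
\limsup_{n\to\infty}n^\beta e_n\le(\beta+1)^{\beta+1}c^{-2\beta}\epsilon^\beta|\Omega| .
$$

**Proof.** By (3.2), $\|w_n\|_n\to0$. The weights are at least $\epsilon$ and $V$ is finite dimensional, so $\nabla w_n\to0$ uniformly. Therefore (3.2)–(3.5) hold with $\tau=c$ for all large $n$. Sum (3.5) and divide by $n$. □

**Corollary 3.** For a given mesh and given $p,\epsilon,f$, the constant in Theorem 1 can be chosen independently of $u_0$.

**Proof.** For any $E>0$, one $\tau$ serves for all initial values with $e_0\le E$. For these, (3.6) holds with a single constant $C_E$.

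To treat large initial values, note that $z_n=u_n+w_n$ satisfies

$$
(z_n,v)_n=\epsilon\int_\Omega\nabla u_n\cdot\nabla v+\langle f,v\rangle\qquad\forall v\in V.
$$

Taking $v=z_n$, we find with $C'$ independent of $u_n$ that

$$
\epsilon^{1/2}\|\nabla z_n\|_{L^2}\le\|z_n\|_n\le\epsilon\big\|(\epsilon+|\nabla u_n|^{p-2})^{-1/2}\nabla u_n\big\|_{L^2}+C'.
$$

Since $p>2$, the right side is $o(\|\nabla u_n\|_{L^2})$ as $\|\nabla u_n\|_{L^2}\to\infty$. Also, $J(v)-J(u)$ is comparable to $\|\nabla v\|_{L^2}^p$ for large $v\in V$. Hence there is $E$, independent of $u_0$, such that

$$
e_{n+1}\le J(z_n)-J(u)\le2^{-\beta}e_n\qquad\text{whenever }e_n>E.
$$

Let $m$ be the first index with $e_m\le E$. If $1\le n\le2m$, then $k=\lceil n/2\rceil\le m$ and $e_n\le e_k\le2^{-\beta k}e_0\le n^{-\beta}e_0$. If $n>2m$, restarting from $u_m$ gives $e_n\le C_E(n-m)^{-\beta}\le2^\beta C_En^{-\beta}$. □

**Remark 1.** The mesh and the line search enter the proof of Theorem 1 only through (3.2). If (3.2) holds for all $n$ with some $\tau>0$, then so does (3.6), with $C$ determined by $p,\epsilon,|\Omega|,\tau$ and $e_0$. Inequality (3.17) of [10] is (3.2) with $\tau=1/M$, so mesh-independent bounds on $M$ and $e_0$ give a mesh-independent $C$. For step lengths $0<\delta\le\alpha_n\le2/M-\delta$, the same bound $M$ gives (3.2) with $\tau=\delta(2-M\delta)$. This recovers [10, Theorem 2].

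## 4. DEPENDENCE ON THE MESH

We now show that the constant in Theorem 1 cannot always be independent of the mesh. Consider a shape regular sequence of triangulations with $h\to0$, and mark the corresponding iterates and errors by a superscript $h$. The data $p,\epsilon,f$ are fixed.

**Theorem 2.** Let $U\in W_0^{1,p}(\Omega)$, and suppose that no $w\in W_0^{1,p}(\Omega)$ satisfies

$$
\int_\Omega\omega\nabla w\cdot\nabla v=-J'(U)(v)\quad\forall v\in C_0^\infty(\Omega),\qquad\text{where }\omega=\epsilon+|\nabla U|^{p-2}. \tag{4.1}
$$

If $u_0^h\to U$ in $W_0^{1,p}(\Omega)$, then $u_n^h\to U$ for every fixed $n$, and there is $\eta>0$ with $\liminf_{h\to0}e_n^h\ge\eta$ for all $n$. In particular, any constant $C$ admissible in Theorem 1 tends to infinity as $h\to0$.

**Proof.** Assume inductively that $u_n^h\to U$. Since $J(u_{n+1}^h)\le J(u_n^h)$, the increments $d^h=u_{n+1}^h-u_n^h$ are bounded in $W_0^{1,p}(\Omega)$. Let $d$ be the weak limit of a subsequence. For $v\in C_0^\infty(\Omega)$, the nodal interpolants $v^h$ converge to $v$ in $W_0^{1,p}(\Omega)$, and

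$$
\int_\Omega(\epsilon+|\nabla u_n^h|^{p-2})\nabla d^h\cdot\nabla v^h=-\alpha_n^hJ'(u_n^h)(v^h).
$$

The weights converge to $\omega$ in $L^\beta(\Omega)$, and $1/\beta+2/p=1$. So along the subsequence the left side tends to $\int_\Omega\omega\nabla d\cdot\nabla v$. Also $J'(u_n^h)(v^h)\to J'(U)(v)$. This last limit is nonzero for some $v$, since otherwise $w=0$ would solve (4.1). Thus $\alpha_n^h$ has a finite limit $\alpha$ along the subsequence, and

$$
\int_\Omega\omega\nabla d\cdot\nabla v=-\alpha J'(U)(v)\qquad\forall v\in C_0^\infty(\Omega).
$$

If $\alpha\ne0$, then $d/\alpha$ solves (4.1), which is excluded. Hence $\alpha=0$, and taking $v=d$ by density gives $d=0$.

It follows that $u_{n+1}^h\rightharpoonup U$ along the whole sequence. From $\limsup J(u_{n+1}^h)\le J(U)$ we get $\limsup\|\nabla u_{n+1}^h\|_{L^p}\le\|\nabla U\|_{L^p}$. Since $L^p$ is uniformly convex, the convergence is strong. This completes the induction.

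Finally, as $J'(U)\ne0$, there is $v\in C_0^\infty(\Omega)$ with $\eta:=J(U)-J(v)>0$. Then $e_n^h\ge J(u_n^h)-J(v^h)\to\eta$ for every $n$. Since $e_0^h$ stays bounded and $n$ is arbitrary, the last assertion follows. □

In the two examples, $p>2$ and $\epsilon>0$ are arbitrary, $0\in\Omega$, $(r,\theta)$ are polar coordinates, and $\gamma=1-2/p$. Note that $r^{\gamma-1}$ lies in $L^2$ but not in $L^p$ near the origin.

**Example 1** (zero initial value). Let $u_0^h=U=0$ and $f=r^{\gamma-2}$. Then $f\in L^1(\Omega)\subset W^{-1,q}(\Omega)$, and (4.1) reads $-\epsilon\Delta w=f$. Since $\Delta r^\gamma=\gamma^2f$ in the sense of distributions, $\epsilon w+\gamma^{-2}r^\gamma$ is harmonic, hence smooth in $\Omega$, for any solution $w$. Thus $\nabla w\notin L^p$, and Theorem 2 applies.

**Example 2** (bounded load). We use Kellogg's checkerboard singularity [11]. Put $\kappa=\cot(\gamma\pi/4)>1$, and define $L>0$ by $\epsilon+L^{p-2}=\kappa^2\epsilon$. Let $D$ be a disc centred at $0$ with $\bar D\subset\Omega$. Choose a Lipschitz function $U$ vanishing on $\partial\Omega$ such that, in $D$,

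$$
U=L\min\{|x|,|y|\}\quad\text{if }xy>0,\qquad U=0\quad\text{otherwise}.
$$

In $D$, the weight $\omega$ equals $\kappa^2\epsilon$ in the first and third quadrants and $\epsilon$ in the other two. Let $\psi=r^\gamma\mu(\theta)$, where $\mu(\theta+\pi)=-\mu(\theta)$ and

$$
\mu(\theta)=\begin{cases}\cos\big(\gamma(\theta-\pi/4)\big),&0\le\theta\le\pi/2,\\ -\kappa\sin\big(\gamma(\theta-3\pi/4)\big),&\pi/2\le\theta\le\pi.\end{cases}
$$

The function $\psi$ is harmonic in each quadrant, $\mu$ and $\omega\mu'$ are continuous, and $\nabla\psi=O(r^{\gamma-1})$. Hence $\operatorname{div}(\omega\nabla\psi)=0$ weakly in $D$.

Take a radial $\chi\in C_0^\infty(D)$ equal to $1$ near $0$. Then $\chi\psi\in H_0^1(\Omega)\setminus W^{1,p}(\Omega)$. Since $\omega$ depends only on $\theta$ in $D$,

$$
g:=-\operatorname{div}(\omega\nabla(\chi\psi))=-\omega(2\nabla\chi\cdot\nabla\psi+\psi\Delta\chi)\in L^\infty(\Omega).
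$$

Suppose (4.1) were solvable in $W_0^{1,p}(\Omega)$ both for $f=g$ and for $f=0$. By uniqueness in $H_0^1(\Omega)$, the difference of the two solutions would be $\chi\psi$, a contradiction. So Theorem 2 applies to at least one of these two bounded loads.

**Remark 2.** These examples are compatible with Corollary 2, where $n\to\infty$ on a fixed mesh. They do not decide whether a uniform constant exists for particular data, such as $f=1$ and $u_0=0$ in the experiments of [10].

## REFERENCES

1. Adil, D., Peng, R., and Sachdeva, S. (2019). Fast, provably convergent IRLS algorithm for p-norm linear regression. *Adv. Neural Inf. Process. Syst.* **32**, 14189–14200.
2. Balci, A. Kh., Diening, L., and Storn, J. (2022). Relaxed Kačanov scheme for the p-Laplacian with large p. arXiv:2210.06402.
3. Barrett, J. W., and Liu, W. B. (1993). Finite element approximation of the p-Laplacian. *Math. Comp.* **61**, 523–537.
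4. Berg Thomsen, D., and Doikov, N. (2024). Complexity of minimizing regularized convex quadratic functions. arXiv:2404.17543.
5. Bolte, J., Nguyen, T. P., Peypouquet, J., and Suter, B. (2015). From error bounds to the complexity of first-order descent methods for convex functions. arXiv:1510.08234.
6. Devolder, O., Glineur, F., and Nesterov, Yu. (2013). First-order methods with inexact oracle: the strongly convex case. CORE Discussion Paper 2013/16.
7. Diening, L., Fornasier, M., Tomasi, R., and Wank, M. (2020). A relaxed Kačanov iteration for the p-Poisson problem. *Numer. Math.* **145**, 1–34.
8. Feng, W., Salgado, A. J., Wang, C., and Wise, S. M. (2017). Preconditioned steepest descent methods for some nonlinear elliptic equations involving p-Laplacian terms. *J. Comput. Phys.* **334**, 45–67.
9. González-Andrade, S. (2015). A preconditioned descent algorithm for variational inequalities of the second kind involving the p-Laplacian operator. arXiv:1504.01429.
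10. Huang, Y. Q., Li, R., and Liu, W. (2007). Preconditioned descent algorithms for p-Laplacian. *J. Sci. Comput.* **32**, 343–371.
11. Kellogg, R. B. (1975). On the Poisson equation with intersecting interfaces. *Applicable Anal.* **4**, 101–129.
12. Park, J. (2021). Fast gradient methods for uniformly convex and weakly smooth problems. arXiv:2103.12349.
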